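# Which convex losses can be smoothed? A four-point criterion for accelerated forward-backward methods beyond Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing accelerated proximal gradient (SAPG) algorithm of Bian and Wu replaces a convex loss $c$ by convex functions that have $O(1/\mu)$-Lipschitz gradients and lie within $O(\mu)$ of $c$ on the feasible set. We determine which losses on a compact convex set have such approximations, with convexity and smoothness valid at the extrapolated points used by the algorithm. They are exactly those for which $[2c(w)-c(z)]-[2c(x)-c(x')]\le M\|x-x'\|$ whenever $2w-z=2x-x'$. More generally, a four-point modulus gives the best tradeoff between accuracy and smoothness for every continuous convex loss, up to a factor depending only on the aspect ratio of the set. The classical second modulus gives this tradeoff only up to a logarithm, which is necessary. We also prove that an $L$-smooth convex function on a convex body of diameter $d$ is within $\delta$ of a convex function on $\mathbb R^n$ with smoothness constant $\frac L4(2+\ln(1+Ld^2/\delta))$, and that $\frac14$ is optimal. Finally, we extend the convergence theory of the SAPG algorithm to every continuous convex loss.

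## 1 Introduction

We consider the composite convex problem

$$\min_{x\in\mathcal X}\quad f(x):=c(x)+g(x),\tag{1.1}$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex, and the loss $c:\mathcal X\to\mathbb R$ is continuous and convex. The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, convex and finite at some point of $\mathcal X$. It is accessed through

$$\operatorname{prox}_{sg}(y):=\arg\min_{x\in\mathcal X}\Big\{sg(x)+\tfrac12\|x-y\|^2\Big\}.$$

When $\nabla c$ is Lipschitz continuous, accelerated forward-backward methods have the rate $O(k^{-2})$ [4]. A suitable extrapolation also gives convergent iterates [8] and the rate $o(k^{-2})$ [1]. For nonsmooth $c$, Nesterov [15] proposed to accelerate a smooth approximation instead; see [5, 9, 19] for later developments. The SAPG algorithm of Bian and Wu [7] uses a smoothing function $\tilde c$ in the sense of [6]. Thus $\tilde c(\cdot,\mu)$ is convex, is within $\kappa\mu$ of $c$, and has an $L/\mu$-Lipschitz gradient. The algorithm evaluates $\nabla\tilde c(y^k,\mu_{k+1})$ at

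$$y^k=x^k+\frac{k-1}{k+\alpha-1}(x^k-x^{k-1}),\tag{1.2}$$

$$\mu_{k+1}=\frac{\mu_0}{(k+\alpha-1)\ln^\sigma(k+\alpha-1)},\tag{1.3}$$

where $\alpha>3$ and $\sigma\in(\frac12,1]$. Its iterates converge, and its rate is $o(\ln^\sigma k/k)$.

In [7] the loss is only required to be continuous and convex, and the existence of $\tilde c$ is assumed. We ask what this assumption says about $c$: **which continuous convex losses have a smoothing function that the SAPG analysis can use?**

The known results do not settle this. Lipschitz continuity is sufficient [5], but it is not necessary. Azagra [2] proved that convex functions can be uniformly approximated by smooth convex functions, without control of the Lipschitz constant of the gradient. Samakhoana and Grimmer [17] found all optimal smoothings of sublinear functions on the whole space. If the approximation need not be convex, the theorem of Johnen and Scherer [14] identifies the best tradeoff with the second modulus of smoothness $\omega_2$. This suggests the Zygmund condition $\omega_2(t)=O(t)$ as the answer. We show that it is not.

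There are two difficulties. First, the extension operators and partitions of unity of unconstrained approximation destroy convexity. Second, $y^k$ may lie outside $\mathcal X$, as Nishioka and Kanno [16] pointed out when designing a feasible variant. Convexity and smoothness are assumed in [7] on $\mathcal X$, but the proof uses them at $y^k$. Drori [13] showed that a smooth convex function on a convex set need not extend with the same constant. The extension theorems of [3, 10, 18] require prescribed gradients that satisfy an interpolation inequality. Drake's finiteness principles [12] use function values only, but concern strongly convex data or dimension one.

Our contributions are as follows.

* We introduce a four-point modulus and prove that it is equivalent to the best tradeoff in convex smoothing (Theorem 3.1). This answers the question (Corollary 3.1). It also characterizes, from function values alone, the losses that have a smooth convex extension (Corollary 3.2).
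* We show that $\omega_2$ determines the tradeoff up to one logarithm, and that this logarithm is necessary (Theorem 3.2 and Proposition 4.1).
* We find the cost of extending a smooth convex function within a given error, including the optimal leading constant (Theorem 3.3 and Proposition 4.2).
* We adapt the SAPG algorithm to every continuous convex loss, with a rate expressed by the four-point modulus (Theorem 3.4).

Section 2 contains definitions, two lemmas and examples. Section 3 proves the main results, and Section 4 shows that they are sharp.

**Notations.** The norm is Euclidean and $B(x,a)$ is a closed ball. After passing to the affine hull of $\mathcal X$ and translating, we assume
$$B(0,r)\subseteq\mathcal X\subseteq B(0,R),\qquad \rho:=R/r.$$
The translation is left implicit in examples. We write $\|h\|_{\mathcal X}=\max_{\mathcal X}|h|$. For a closed convex set $\mathcal Y\supseteq\mathcal X$, the class $\mathcal F_L(\mathcal Y)$ consists of the continuous convex functions on $\mathcal Y$ with an $L$-Lipschitz gradient in the interior. The gradient is extended to $\mathcal Y$ by continuity. The letter $C$ denotes absolute constants.

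## 2 Preliminary results and examples

We allow a general relation between accuracy and smoothness, and we record the set on which convexity and smoothness hold.

**Definition 2.1.** A *gauge* is a nondecreasing function $\varphi:(0,1]\to(0,\infty)$ such that $\varphi(0+)=0$ and $\varphi(\mu)/\mu^2$ is nonincreasing. A function $\tilde c:\mathcal Y\times(0,1]\to\mathbb R$ is a *$\varphi$-smoothing function of $c$ on $\mathcal Y$* if there are $\kappa,L>0$ such that

1. $\tilde c(\cdot,\mu)\in\mathcal F_{L\varphi(\mu)/\mu^2}(\mathcal Y)$ for every $\mu$;
2. $|\tilde c(x,\mu)-\tilde c(x,\mu')|\le\kappa|\varphi(\mu)-\varphi(\mu')|$ for all $x\in\mathcal X$ and all $\mu,\mu'$;
3. $\tilde c(x,\mu)\to c(x)$ as $\mu\downarrow0$, for every $x\in\mathcal X$.

When $\varphi(\mu)=\mu$, we simply say *smoothing function*.

Gauges are continuous. Conditions 2 and 3 give
$$\|\tilde c(\cdot,\mu)-c\|_{\mathcal X}\le\kappa\varphi(\mu).\tag{2.1}$$

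**Remark 2.1.** A smoothing function in the sense of [7, Definition 2.1] restricts to a smoothing function on $\mathcal X$ in our sense. We omit gradient consistency, which the convergence proofs in [7] do not use. The points (1.2) lie in $2\mathcal X-\mathcal X$, so those proofs apply when $\mathcal Y\supseteq2\mathcal X-\mathcal X$.

Some hypothesis outside $\mathcal X$ is needed, at least for prescribed step sizes. Take $\mathcal X=[-1,1]$, $c(x)=x$, $g=0$, $x^{-1}=x^0=1$, and step sizes (1.3) with $\mu_0=1$. With $\tilde c=c$, the iterates first reach $-1$ at some $k_0\ge2$, and then $y^{k_0}<-1$. For each $k\ge k_0$ in turn, add to $\tilde c(\cdot,\mu_{k+1})$ a smooth function of size at most $\mu_{k+1}$, supported near $y^k$, whose slope at $y^k$ is large and has the sign of $y^k$. Nothing changes near $\mathcal X$, but the iterates now alternate between $-1$ and $1$.

The first lemma shows that each scale can be treated separately.

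**Lemma 2.1.** *Let $\varphi$ be a gauge. Suppose that there is $M>0$ such that, for all small $t$, some $h_t\in\mathcal F_{M\varphi(t)/t^2}(\mathcal Y)$ satisfies $\|h_t-c\|_{\mathcal X}\le M\varphi(t)$. Then $c$ has a $\varphi$-smoothing function on $\mathcal Y$.*

*Proof.* Taking $h_t=0$ for the remaining $t$ and enlarging $M$, we may assume the hypothesis on $(0,1]$. Choose $1=t_0>t_1>\cdots\to0$ with $\varphi(t_j)=2^{-j}\varphi(1)$, and put $t_{-1}=1$. For $\mu\in[t_{j+1},t_j]$, set
$$\tilde c(\cdot,\mu)=(1-\lambda)h_{t_j}+\lambda h_{t_{j-1}},\qquad \lambda=\frac{\varphi(\mu)}{\varphi(t_{j+1})}-1\in[0,1].$$
These definitions agree at common endpoints. Condition 1 holds with $L=M$, because $\mu\le t_j\le t_{j-1}$. Since $\|h_{t_j}-h_{t_{j-1}}\|_{\mathcal X}\le6M\varphi(t_{j+1})$, condition 2 holds with $\kappa=6M$. Condition 3 is clear. ∎

The next lemma is the interpolation theorem of [3, 18] with an additive error.

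**Lemma 2.2.** *For each $x\in\mathcal X$, let $\ell_x$ be an affine function with slope $p_x$. Suppose that $\Lambda>0$, $\varepsilon\ge0$ and*
$$\|p_x-p_y\|^2\le2\Lambda\big(c(y)-\ell_x(y)+\varepsilon\big)\qquad\forall x,y\in\mathcal X.$$
*Then some $h\in\mathcal F_\Lambda(\mathbb R^n)$ satisfies $\ell_y(y)\le h(y)\le c(y)+\varepsilon$ for all $y\in\mathcal X$.*

*Proof.* Define
$$m(u)=\sup_{x\in\mathcal X}\Big\{\ell_x(u)+\frac{\|p_x\|^2}{2\Lambda}\Big\},\qquad h(y)=\inf_{u\in\mathbb R^n}\Big\{m(u)+\frac\Lambda2\|y-u\|^2\Big\}.$$
For $x,y\in\mathcal X$ and $u=y-p_y/\Lambda$,
$$\ell_x(u)+\frac{\|p_x\|^2}{2\Lambda}+\frac\Lambda2\|y-u\|^2=\ell_x(y)+\frac{\|p_x-p_y\|^2}{2\Lambda}\le c(y)+\varepsilon.$$
Hence $h(y)\le c(y)+\varepsilon$, and the closed convex function $m$ is proper. Its Moreau envelope $h$ therefore belongs to $\mathcal F_\Lambda(\mathbb R^n)$. The envelope of $\ell_x+\|p_x\|^2/(2\Lambda)$ is $\ell_x$, so $h\ge\ell_x$ for every $x$. ∎

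**Example 2.1.** An $M$-Lipschitz convex loss extends to an $M$-Lipschitz convex function on $\mathbb R^n$. The Moreau envelope of this extension with parameter $\mu$ belongs to $\mathcal F_{1/\mu}(\mathbb R^n)$ and has error at most $M^2\mu/2$. This covers the $\ell_1$ loss and the check loss.

**Example 2.2.** Let $\vartheta_\mu(s)=s\ln s$ for $s\ge\mu$, and $\vartheta_\mu(s)=s\ln\mu+s-\mu$ for $s\le\mu$. Then $\vartheta_\mu\in\mathcal F_{1/\mu}(\mathbb R)$, and $0\le s\ln s-\vartheta_\mu(s)\le\mu$ for $s\ge0$. Thus the entropy $\sum_ix_i\ln x_i$ on $[0,1]^n$ has a smoothing function on $\mathbb R^n$, although it is not Lipschitz continuous.

**Example 2.3.** The entropy of mixing
$$H(x)=x_1\ln x_1+x_2\ln x_2-(x_1+x_2)\ln(x_1+x_2),\qquad x\in[0,1]^2,\tag{2.2}$$
is continuous and convex. Up to a linear term and a factor, it is the summand of the Jensen–Shannon divergence. Example 2.2 smooths each of its three terms, but the resulting function is not convex. We shall see that $H$ has no smoothing function, even on $\mathcal X$.

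## 3 Four-point criterion and convergence analysis

### 3.1 The four-point modulus

The tradeoff between accuracy and smoothness is measured by
$$K_c(t):=\inf\big\{\|c-h\|_{\mathcal X}+t^2L:\ L\ge0,\ h\in\mathcal F_L(\mathbb R^n)\big\}.$$
This quantity has an algorithmic meaning. By [4], $k$ steps of FISTA applied to $h+g$ give
$$f(x^k)-f(x^*)\le2\|c-h\|_{\mathcal X}+\frac{2L\|x^0-x^*\|^2}{(k+1)^2},$$
where $x^*$ solves (1.1). The infimum of this bound over $h$ and $L$ is $2K_c(\|x^0-x^*\|/(k+1))$.

**Definition 3.1.** A *trapezoid* is a quadruple $Q=(x',x,w,z)\in\mathcal X^4$ with $2x-x'=2w-z$. Put
$$|Q|:=\|x-x'\|,\qquad T_c(Q):=[2c(w)-c(z)]-[2c(x)-c(x')].$$
The *four-point modulus* of $c$ is
$$\Omega_c(t):=\sup_Q\frac{T_c(Q)}{1+|Q|^2/t^2},\qquad t>0.$$

Thus $T_c(Q)$ compares two linear extrapolations of $c$ to the same, possibly infeasible, point. Only the length of the step from $x'$ to $x$ enters $|Q|$. Adding an affine function to $c$ does not change $T_c$.

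The degenerate trapezoid $(x-u,x,x+u,x+u)$ gives the second difference
$$\Delta^2_uc(x):=c(x-u)-2c(x)+c(x+u).$$
As usual, $\omega_2(t):=\sup\{\Delta_u^2c(x):x\pm u\in\mathcal X,\ \|u\|\le t\}$.

**Proposition 3.1.**

(i) *For every $h\in\mathcal F_L(2\mathcal X-\mathcal X)$ and every trapezoid $Q$,*
$$T_c(Q)\le6\|c-h\|_{\mathcal X}+L|Q|^2.\tag{3.1}$$
*In particular, $\Omega_c\le6K_c$.*

(ii) *If $c$ is not affine, then $\Omega_c$ is a gauge on $(0,1]$.*

*Proof.* (i). Let $y=2x-x'=2w-z$. Convexity and smoothness give, respectively, the two inequalities
$$2h(w)-h(z)\le h(y)\le2h(x)-h(x')+L\|x-x'\|^2.$$
So $T_h(Q)\le L|Q|^2$. Since $|T_c(Q)-T_h(Q)|\le6\|c-h\|_{\mathcal X}$, (3.1) follows.

(ii). Both monotonicity properties follow from the definition. Some second difference of $c$ is positive, so $\Omega_c>0$. With $m=(x+z)/2$, convexity gives
$$T_c(Q)\le2(c(w)-c(m))+c(x')-c(x),\qquad \|w-m\|=|Q|/2.$$
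Since $c$ is bounded and uniformly continuous, $\Omega_c(0+)=0$. ∎

### 3.2 Some basic estimations

Given $0<t\le r$ and $\delta>0$, we can replace $c$ by $\delta^{-1}c(t\,\cdot)$ and $\mathcal X$ by $t^{-1}\mathcal X$. This rescaling preserves $\rho$ and replaces $r$ by $r/t$. Accordingly, in this subsection we assume
$$r\ge1\quad\text{and}\quad\Delta^2_uc(x)\le1+\|u\|^2\ \text{ whenever }x\pm u\in\mathcal X.\tag{3.2}$$
We first construct affine models of $c$. They form an inexact oracle in the sense of [11].

**Lemma 3.1.** *For each $x\in\mathcal X$ there is an affine function $\ell_x$ such that $e_x:=c-\ell_x$ satisfies*
$$0\le e_x(z)\le11\big(\rho^2+\|z-x\|^2\big)\qquad\forall z\in\mathcal X.\tag{3.3}$$

*Proof.* Let $\bar x=(1-1/r)x$. Then $B(\bar x,1)\subseteq\mathcal X$ and $\|x-\bar x\|\le\rho$. Let $\ell_x$ be an affine minorant of $c$ that is exact at $\bar x$.

For a unit vector $v$, put $\phi(s)=e_x(\bar x+sv)$. Then $\phi\ge0$ and $\phi(0)=0$. By (3.2),
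$$\phi(s)\le1+s^2\quad(0\le s\le1),\qquad \phi(2s)\le2\phi(s)+1+s^2\quad(\bar x+2sv\in\mathcal X).$$
For $s\ge\frac12$ we have $1+s^2\le5s^2$. So $\phi(s)\le5s^2$ on $[\frac12,1]$, and the second inequality carries this bound from $s$ to $2s$. Consequently,
$$e_x(z)\le1+5\|z-\bar x\|^2\le1+10\rho^2+10\|z-x\|^2,$$
which implies (3.3). ∎

Let $p_x$ be the slope of $\ell_x$. The function $e_x-e_y$ is affine, and its oscillation on a ball of radius $a$ is $2a\|p_x-p_y\|$. We shall bound this oscillation on balls obtained by contracting $B(0,r)$ toward a point of $\mathcal X$.

Since $\rho\le R$, all values $e_x(z)$ lie in $[0,55R^2]$. Given $E$ in this interval, set
$$b=\max\{\rho,\sqrt{E/55}\},\qquad s=b/R\in(0,1],\qquad x_\xi=x+s(\xi-x)$$
for $x\in\mathcal X$ and $\xi\in B(0,r)$. As $\xi$ varies, $x_\xi$ fills a ball of radius $b/\rho$ in $\mathcal X$. Moreover,
$$E\le55b^2\le E+55\rho^2,\qquad\|x_\xi-x\|\le2b,\qquad e_x(x_\xi)\le55b^2.\tag{3.4}$$

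The following estimate is the key step. It holds for all pairs of points, however far apart and however close to the boundary.

**Proposition 3.2.** *If $T_c(Q)\le1+|Q|^2$ for every trapezoid $Q$, then*
$$\|p_x-p_y\|^2\le234\rho^2\big(e_x(y)+55\rho^2\big)\qquad\forall x,y\in\mathcal X.$$

*Proof.* Take $E=e_x(y)$ and $w=\frac{1+s}2y+\frac{1-s}2x\in\mathcal X$. For every $\xi\in B(0,r)$,
$$2y-y_\xi=(1+s)y-s\xi=2w-x_\xi.$$
Thus $(y_\xi,y,w,x_\xi)$ is a trapezoid. Apply the hypothesis to $e_x$, which differs from $c$ by an affine function. Using $e_x(w)\ge0$, $b\ge1$ and (3.4), we obtain
$$e_x(y_\xi)\le2e_x(y)+e_x(x_\xi)+1+4b^2\le170b^2.$$
Also $e_y(y_\xi)\le55b^2$. Therefore $e_x-e_y$ takes values in $[-55b^2,170b^2]$ on a ball of radius $b/\rho$. This gives $\|p_x-p_y\|\le113\rho b$. Squaring and using $55b^2\le E+55\rho^2$ completes the proof. ∎

Without the four-point hypothesis, we compare slopes along a chain of points.

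**Proposition 3.3.** *Under (3.2) alone,*
$$\|p_x-p_y\|^2\le C\rho^2\ln(er)\,\big(e_x(y)+\rho^2\ln(er)\big)\qquad\forall x,y\in\mathcal X.$$

*Proof.* Suppose first that $z=2y-x\in\mathcal X$, and take $E=e_x(z)$. The points
$$m_\xi=\tfrac12(z+x_\xi)=y+\tfrac s2(\xi-x)$$
fill a ball of radius $b/(2\rho)$ in $\mathcal X$, and $\|m_\xi-y\|\le b$. Convexity and (3.4) give $e_x(m_\xi)\le55b^2$, while (3.3) gives $e_y(m_\xi)\le22b^2$. Hence $\|p_x-p_y\|\le77\rho b$, and
$$\|p_x-p_y\|^2\le108\rho^2\big(e_x(2y-x)+55\rho^2\big).\tag{3.5}$$

Now let $x,y\in\mathcal X$ be arbitrary. Put $\theta=(\sqrt5-1)/2$ and $x_j=y+\theta^j(x-y)$, and abbreviate $e_j=e_{x_j}$ and $p_j=p_{x_j}$. Since $\theta^3=2\theta-1$, we have $2x_{j+1}-x_j=x_{j+3}$. So (3.5) gives
$$\|p_j-p_{j+1}\|^2\le108\rho^2\big(e_j(x_{j+3})+55\rho^2\big).\tag{3.6}$$

For $i\ge1$, evaluate the affine function $e_j-e_{j+i}$ at $x_{j+i}=\theta^ix_j+(1-\theta^i)y$. By (3.3),
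$$0\le e_j(x_{j+i})\le22\rho^2+(1-\theta^i)\big(e_j(y)-e_{j+i}(y)\big).$$
With $j=0$, this yields $e_i(y)\le e_x(y)+58\rho^2$. With $i=3$, it telescopes to
$$\sum_{j=0}^{J-1}e_j(x_{j+3})\le22J\rho^2+\sum_{i=0}^2e_i(y)\le3e_x(y)+(22J+116)\rho^2.\tag{3.7}$$

Choose the least $J$ with $2r\theta^J\le1$. Then $1\le J\le3\ln(er)$ and $\|x_J-y\|\le\rho$. The unit ball centered at $(1-1/r)y$ lies in $\mathcal X$, within $2\rho$ of $y$ and within $3\rho$ of $x_J$. On this ball, $0\le e_y\le55\rho^2$ and $0\le e_J\le110\rho^2$. Hence $\|p_J-p_y\|\le83\rho^2$.

By the Cauchy–Schwarz inequality, (3.6) and (3.7),
$$\|p_x-p_y\|^2\le(J+1)\Big(\sum_{j=0}^{J-1}\|p_j-p_{j+1}\|^2+\|p_J-p_y\|^2\Big)\le C\rho^2J\big(e_x(y)+\rho^2J\big).\qquad∎$$

### 3.3 Characterization of smoothable losses

We now drop the normalization (3.2).

**Theorem 3.1.** *For every continuous convex function $c$ on $\mathcal X$ and every $0<t\le r$,*
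$$\tfrac16\,\Omega_c(t)\le K_c(t)\le150\rho^2\,\Omega_c(t).$$
*More precisely, there is $h\in\mathcal F_\Lambda(\mathbb R^n)$ with*
$$\Lambda=117\rho^2\,\Omega_c(t)/t^2\qquad\text{and}\qquad\|h-c\|_{\mathcal X}\le33\rho^2\,\Omega_c(t).$$

*Proof.* The lower bound is Proposition 3.1(i). If $\Omega_c(t)=0$, then $c$ is affine and we take $h=c$.

Otherwise, rescale with $\delta=\Omega_c(t)$. Then $r\ge1$ and $T_c(Q)\le1+|Q|^2$ for all $Q$, which includes (3.2). By Proposition 3.2, Lemma 2.2 applies with $\Lambda=117\rho^2$ and $\varepsilon=55\rho^2$. Together with (3.3), it gives $h\in\mathcal F_\Lambda(\mathbb R^n)$ such that
$$-11\rho^2\le h-c\le55\rho^2\quad\text{on }\mathcal X.$$
Subtract $22\rho^2$ from $h$ and undo the rescaling. ∎

**Corollary 3.1.** *For a gauge $\varphi$, the following statements are equivalent.*

(a) *$c$ has a $\varphi$-smoothing function on $\mathbb R^n$.*

(b) *$c$ has a $\varphi$-smoothing function on $2\mathcal X-\mathcal X$.*

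(c) *There is $M>0$ such that $T_c(Q)\le M\varphi(|Q|)$ whenever $0<|Q|\le1$.*

(d) *$\Omega_c(t)=O(\varphi(t))$ as $t\downarrow0$.*

*In particular, $c$ has a smoothing function on $2\mathcal X-\mathcal X$ if and only if there is $M$ such that*
$$[2c(w)-c(z)]-[2c(x)-c(x')]\le M\|x-x'\|\tag{3.8}$$
*for all $x',x,w,z\in\mathcal X$ with $2w-z=2x-x'$.*

*Proof.* Clearly (a) implies (b). Given (b), apply (3.1) to $h=\tilde c(\cdot,|Q|)$. By (2.1), this gives (c) with $M=6\kappa+L$.

Assume (c) and let $t\le1$. If $|Q|=0$, then $T_c(Q)\le0$ by convexity. If $0<|Q|\le1$, then $\varphi(|Q|)\le\varphi(t)(1+|Q|^2/t^2)$. If $|Q|>1$, then
$$\frac{T_c(Q)}{1+|Q|^2/t^2}\le6\|c\|_{\mathcal X}\,t^2\le6\|c\|_{\mathcal X}\,\frac{\varphi(t)}{\varphi(1)}.$$
These three cases give (d). Finally, (d) implies (a) by Theorem 3.1 and Lemma 2.1.

For $\varphi(\mu)=\mu$, statement (c) is equivalent to (3.8), because $T_c$ is bounded. ∎

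By Proposition 3.1(ii), every non-affine loss therefore has a smallest admissible gauge up to constant factors, namely $\Omega_c$. The quadratic case gives an extension theorem.

**Corollary 3.2.** *If $c$ has an extension in $\mathcal F_M(\mathbb R^n)$, then $T_c(Q)\le M|Q|^2$ for all $Q$. Conversely, this inequality implies that $c$ has an extension in $\mathcal F_{117\rho^2M}(\mathbb R^n)$.*

*Proof.* The first statement follows from (3.1). For the second, note that $\Omega_c(t)\le Mt^2$. Theorem 3.1 gives functions $h_t\in\mathcal F_{117\rho^2M}(\mathbb R^n)$ that converge to $c$ uniformly on $\mathcal X$ as $t\downarrow0$. Their values and gradients at the interior point $0$ are bounded. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, together with its gradients. The limit is the required extension. ∎

We next determine how much is lost by using three points instead of four.

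**Theorem 3.2.** *For every continuous convex function $c$ on $\mathcal X$ and every $0<t\le r$,*
$$\tfrac14\,\omega_2(t)\le K_c(t)\le C\rho^2\ln(er/t)\,\omega_2(t).$$

*Proof.* For $h\in\mathcal F_L(\mathcal X)$,
$$\Delta_u^2c(x)\le4\|c-h\|_{\mathcal X}+L\|u\|^2.\tag{3.9}$$
This gives the lower bound.

For an integer $m\ge1$, a second difference with step $u$ is a sum of $m^2$ second differences with step $u/m$ on the same segment. Taking $m=\lceil\|u\|/t\rceil$ gives
$$\Delta_u^2c(x)\le2\omega_2(t)\big(1+\|u\|^2/t^2\big).$$
If $\omega_2(t)=0$, then $c$ is affine. Otherwise, rescaling with $\delta=2\omega_2(t)$ gives (3.2). By Proposition 3.3, Lemma 2.2 applies with $\Lambda,\varepsilon\le C\rho^2\ln(er)$. With (3.3), this gives $K_c(1)\le C\rho^2\ln(er)$. Undoing the rescaling proves the upper bound. ∎

### 3.4 Extension beyond the feasible set

We now compare smoothing on $\mathcal X$ with smoothing on $\mathbb R^n$. The following estimate depends on neither $n$ nor $\rho$.

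**Theorem 3.3.** *Let $L>0$, $c\in\mathcal F_L(\mathcal X)$ and $d=\operatorname{diam}\mathcal X$. For every $\delta>0$ there is $h\in\mathcal F_\Lambda(\mathbb R^n)$ with $\|h-c\|_{\mathcal X}\le\delta$ and*
$$\Lambda=\frac L4\Big(2+\ln\Big(1+\frac{Ld^2}\delta\Big)\Big).$$

*Proof.* Let $\ell_x$ be the tangent affine function of $c$ at $x$. By [13, Theorem 3.1],
$$\|\nabla c(a)-\nabla c(b)\|^2\le2L\big(c(b)-\ell_a(b)\big)$$
for interior points $a,b$ such that $\|a-b\|$ is smaller than the distance from $b$ to the boundary of $\mathcal X$.

Fix interior points $x,y$, and let $G(s)=\nabla c(x+s(y-x))$. This function is Lipschitz on $[0,1]$. Apply the preceding inequality in both orders to nearby points of $[x,y]$, add, and pass to the limit. For almost every $s$, we obtain
$$\|G'(s)\|^2\le L\psi(s),\qquad\text{where }\psi(s):=\langle G'(s),y-x\rangle\in[0,Ld^2].$$
Taylor's formula reads $c(y)-\ell_x(y)=\int_0^1(1-s)\psi(s)\,ds$.

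Let $\tau=(1+Ld^2/\delta)^{-1/2}$ and $m(s)=\max\{1-s,\tau\}$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\|\nabla c(y)-\nabla c(x)\|^2&\le L\int_0^1\frac{ds}{m(s)}\int_0^1m(s)\psi(s)\,ds\\&\le L\Big(1+\ln\frac1\tau\Big)\Big(c(y)-\ell_x(y)+\frac{\tau^2Ld^2}2\Big)\\&\le2\Lambda\big(c(y)-\ell_x(y)+\delta\big).\end{aligned}$$
By continuity, this holds for all $x,y\in\mathcal X$. Lemma 2.2 now gives $h$ with $c\le h\le c+\delta$ on $\mathcal X$. ∎

**Corollary 3.3.**

(i) *If $c$ has a smoothing function on $\mathcal X$, then $\omega_2(t)=O(t)$, and $c$ has a $\varphi$-smoothing function on $\mathbb R^n$ with $\varphi(\mu)=\mu\sqrt{\ln(e/\mu)}$.*

(ii) *If $\omega_2(t)=O(t)$, then $c$ has a $\varphi$-smoothing function on $\mathbb R^n$ with $\varphi(\mu)=\mu\ln(e/\mu)$.*

*Proof.* In (i), the bound on $\omega_2$ follows from (3.9) with $h=\tilde c(\cdot,t)$. Applying Theorem 3.3 to $\tilde c(\cdot,\mu)$ with $\delta=\mu$ gives
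$$K_c(t)=O\big(\mu+t^2\mu^{-1}\ln(e/\mu)\big).$$
The choice $\mu=t\sqrt{\ln(e/t)}$ yields $K_c=O(\varphi)$. In (ii), $K_c=O(\varphi)$ by Theorem 3.2. In both cases, $\Omega_c\le6K_c$ and Corollary 3.1 finish the proof. ∎

### 3.5 Convergence rate and sequential convergence

Let $\tilde c$ be a $\varphi$-smoothing function of $c$ on $2\mathcal X-\mathcal X$. The only change needed in the SAPG iteration is to replace the step size $\gamma\mu$ by $\gamma\mu^2/\varphi(\mu)$.

**Algorithm 1 (SAPG algorithm with gauge $\varphi$).**

**Input:** $x^{-1}=x^0\in\mathcal X$, $\alpha>3$, $\gamma_0>0$, $\eta\in(0,1)$, and a nonincreasing sequence $\{\mu_k\}\subset(0,1]$. For $k=0,1,\dots$, perform the following steps.

**Step 1:** Compute $y^k$ by (1.2), and write $h=\tilde c(\cdot,\mu_{k+1})$.

**Step 2:** Let $\gamma_{k+1}$ be the first of $\gamma_k,\eta\gamma_k,\eta^2\gamma_k,\dots$ for which
$$s_{k+1}=\frac{\gamma_{k+1}\mu_{k+1}^2}{\varphi(\mu_{k+1})},\qquad x^{k+1}=\operatorname{prox}_{s_{k+1}g}\big(y^k-s_{k+1}\nabla h(y^k)\big)$$
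satisfy
$$h(x^{k+1})\le h(y^k)+\langle\nabla h(y^k),x^{k+1}-y^k\rangle+\frac{\|x^{k+1}-y^k\|^2}{2s_{k+1}}.$$

The proof of the next theorem adapts the Lyapunov argument of [1, 7].

**Theorem 3.4.** *If $\sum_kk\mu_k^2<\infty$, then*
$$f(x^k)-\min_{\mathcal X}f=o\big(\varphi(\mu_k)/(k\mu_k)^2\big).$$
*If also $\sum_kk\mu_k^2/\varphi(\mu_k)=\infty$, then $\{x^k\}$ converges to a solution of (1.1). For every non-affine continuous convex loss, $\tilde c$ can be chosen with $\varphi=\Omega_c$.*

*Proof.* The last statement follows from Corollary 3.1. The test in Step 2 holds once $\gamma_{k+1}\le1/L$. Hence $\min\{\gamma_0,\eta/L\}\le\gamma_k\le\gamma_0$, and $\{s_k\}$ is nonincreasing.

Put $f_k=\tilde c(\cdot,\mu_k)+\kappa\varphi(\mu_k)+g$. On $\mathcal X$,
$$f\le f_{k+1}\le f_k\le f+2\kappa\varphi(\mu_k).$$
Strong convexity of the proximal subproblem, the test in Step 2 and the gradient inequality at $y^k\in2\mathcal X-\mathcal X$ give
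$$2s_{k+1}\big(f_{k+1}(x^{k+1})-f_{k+1}(x)\big)\le\|x-y^k\|^2-\|x-x^{k+1}\|^2\qquad\forall x\in\mathcal X.\tag{3.10}$$

Fix a solution $x^*$ and set $\tau_k=k+\alpha-1$. For $k\ge1$, define
$$W_k=f_k(x^k)-f(x^*),\quad V_k=2s_kW_k,\quad v_k=\|x^k-x^{k-1}\|,\quad\epsilon_k=4\kappa\gamma_0\mu_{k+1}^2,$$
$$u^k=(\alpha-1)(x^k-x^*)+(k-1)(x^k-x^{k-1}).$$
Then $W_k\ge f(x^k)-f(x^*)\ge0$ and $\sum_k\tau_k\epsilon_k<\infty$.

Taking $x=(kx^k+(\alpha-1)x^*)/\tau_k$ in (3.10) and using convexity yields
$$\tau_k^2V_{k+1}+\|u^{k+1}\|^2\le k\tau_kV_k+\|u^k\|^2+(\alpha-1)\tau_k\epsilon_k.$$
Since $k\tau_k\le\tau_{k-1}^2-(\alpha-3)\tau_k$, summation gives
$$\sum_k\tau_kV_k<\infty.\tag{3.11}$$

Taking $x=x^k$ in (3.10) gives $\tau_k^2(V_{k+1}+v_{k+1}^2)\le\tau_k^2V_k+(k-1)^2v_k^2$. Thus $a_k:=\tau_{k-1}^2V_k+(k-1)^2v_k^2$ satisfies
$$a_{k+1}+4kv_{k+1}^2\le a_k+2\tau_kV_k.$$
By (3.11), $\{a_k\}$ converges and $\sum_kkv_k^2<\infty$. Then $\sum_ka_k/k<\infty$, so $a_k\to0$. This gives $W_k=o(1/(k^2s_k))$, which is the stated rate.

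Finally, let $d_k=\|x^k-x^*\|^2$ and $b_k=(d_k-d_{k-1})_+$. Taking $x=x^*$ in (3.10) and expanding $\|y^k-x^*\|^2$ gives
$$\tau_kb_{k+1}\le(k-1)b_k+\tau_k(2v_k^2+\epsilon_k).$$
Summation shows that $\sum_kb_k<\infty$. Hence $\|x^k-x^*\|$ converges for every solution $x^*$.

If $\sum_kks_k=\infty$, then (3.11) gives $\liminf W_k=0$. By compactness and lower semicontinuity, some cluster point of $\{x^k\}$ is a solution. Taking it as $x^*$ proves convergence of the whole sequence. ∎

**Remark 3.1.** With the schedule (1.3) and $\mu_0\le1$, the rate is $o(\varphi(\mu_k)\ln^{2\sigma}k)$. The iterates converge in each of the following cases.

| Hypothesis on $c$ | Gauge | Rate |
|---|---|---|
| $T_c(Q)\le M\lvert Q\rvert^2$ | $\mu^2$ | $o(k^{-2})$ |
| $T_c(Q)\le M\lvert Q\rvert$ | $\mu$ | $o(\ln^\sigma k/k)$ |
| Smoothing function on $\mathcal X$ | $\mu\sqrt{\ln(e/\mu)}$ | $o(\ln^{\sigma+1/2}k/k)$ |
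| $\omega_2(t)=O(t)$ | $\mu\ln(e/\mu)$ | $o(\ln^{\sigma+1}k/k)$ |

The first two rates are those of [1] and [7]. In the third case, the feasible method of [16] needs no extension and gives $O(\ln k/k)$ for the objective values.

**Remark 3.2.** Both series conditions can be met for every gauge. Partition the positive integers into consecutive finite blocks $I_0,I_1,\dots$ such that $\varphi(1/k)\le2^{-j}\varphi(1)$ on $I_j$ and $S_j=\sum_{k\in I_j}1/k$ is nondecreasing. Take $\mu_k=k^{-1}(2^jS_j)^{-1/2}$ on $I_j$. This block contributes $2^{-j}$ to the first series and at least $1/\varphi(1)$ to the second.

## 4 Sharpness of the estimates

Throughout this section, $\mathcal X=[0,1]^2$.

We begin with the function $H$ in (2.2). Let $\Lambda_0(\delta)$ be the infimum of the Lipschitz constants of $\nabla h$ on $\mathcal X$ over all differentiable $h$ with $\|h-H\|_{\mathcal X}\le\delta$. Let $\Lambda_1(\delta)$ and $\Lambda_2(\delta)$ be the infima of those $L$ for which such an $h$ exists in $\mathcal F_L(\mathcal X)$ and in $\mathcal F_L(\mathbb R^2)$, respectively. Each convexity requirement costs exactly one logarithm.

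**Proposition 4.1.** *As $\delta\downarrow0$,*
$$\Lambda_0(\delta)\asymp\frac1\delta,\qquad\Lambda_1(\delta)\asymp\frac{\ln(1/\delta)}\delta,\qquad\Lambda_2(\delta)\asymp\frac{\ln^2(1/\delta)}\delta.$$
*Moreover, $H$ satisfies $\omega_2(t)=O(t)$ and $K_H(t)\asymp t\ln(1/t)$. Thus $H$ has no smoothing function on $\mathcal X$, and the logarithm in Theorem 3.2 has the optimal order.*

*Proof.* Smoothing the three terms of $H$ by Example 2.2 gives $\Lambda_0(\delta)=O(1/\delta)$. Inequality (3.9) does not use convexity of $h$, so $\omega_2(t)=O(t)$.

The second difference of $H$ at $(2t,0),(t,t),(0,2t)$ is $4t\ln2$. Hence $4t\ln2\le4\delta+2t^2\Lambda_0(\delta)$. Taking $t=2\delta$ gives $\Lambda_0(\delta)\ge1/(6\delta)$.

On the positive quadrant,
$$0\preceq\nabla^2H(x)\preceq\operatorname{diag}(1/x_1,1/x_2),\qquad \partial_iH(x)=\ln\frac{x_i}{x_1+x_2}.$$
For $0<\nu\le1$, the function $H(\cdot+(\nu,\nu))$ therefore lies in $\mathcal F_{1/\nu}(\mathcal X)$. It differs from $H$ by at most $2\int_0^\nu\ln(4/s)\,ds=2\nu\ln(4e/\nu)$. Take $\nu=\delta/(3\ln(1/\delta))$. For small $\delta$, we obtain the first inequality in
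$$\Lambda_1(\delta)\le\frac{3\ln(1/\delta)}\delta,\qquad\Lambda_2(2\delta)\le C\Lambda_1(\delta)\ln(1/\delta).\tag{4.1}$$
The second follows from the first and Theorem 3.3.

Since $H$ vanishes on the axes, the trapezoid $Q=((0,t),(0,0),(\frac12,0),(1,t))$ satisfies
$$|Q|=t,\qquad T_H(Q)=-H(1,t)\ge t\ln(1/t).$$
Hence $\Omega_H(t)\ge\frac12t\ln(1/t)$. Theorems 3.1 and 3.2 now give the order of $K_H$.

By (3.1), we also have $t\ln(1/t)\le6\delta+t^2\Lambda_2(\delta)$. For small $\delta$, choose $t\le\delta$ with $t\ln(1/t)=12\delta$. Then
$$\Lambda_2(\delta)\ge\frac{6\delta}{t^2}\ge\frac{\ln^2(1/\delta)}{24\delta}.$$
Together with (4.1), this determines the orders of $\Lambda_1$ and $\Lambda_2$. ∎

The remaining examples use a truncated relative entropy. For $a\ge0$ and $b>0$, let
$$F(a,b)=\begin{cases}a-b-b\ln(a/b),&a\ge b,\\0,&a\le b.\end{cases}$$
This function is continuously differentiable and positively homogeneous of degree one. For $a>b$,
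$$\partial_bF=-\ln(a/b),\qquad\nabla^2F=b^{-1}vv^{\mathsf T},\quad v=(b/a,-1)^{\mathsf T}.\tag{4.2}$$
It follows that $F$ is convex and nonincreasing in $b$, and that $0\le F(a,b)\le a$.

**Proposition 4.2.** *The coefficient $\frac14$ of the logarithm in Theorem 3.3 cannot be decreased, even if the additive constant is increased.*

*Proof.* Fix $\varepsilon\in(0,1)$, let $0<\nu<\varepsilon/3$, and put $c(x)=F(\varepsilon x_1,x_2+\nu)$. By (4.2), $c\in\mathcal F_L(\mathcal X)$ with $L=(1+\varepsilon^2)/\nu$. Suppose that $h\in\mathcal F_\Lambda(\mathbb R^2)$ and $\|h-c\|_{\mathcal X}\le\delta:=\nu$.

Consider the points
$$y=(0,-2\nu),\quad x=(0,0),\quad x'=(0,2\varepsilon\nu),\quad w=\big(\tfrac1{1+\varepsilon},0\big),\quad z=(1,2\varepsilon\nu).$$
They satisfy $\varepsilon y=(1+\varepsilon)w-z=(1+\varepsilon)x-x'$. Convexity and the descent lemma at $x$ give
$$(1+\varepsilon)h(w)-h(z)\le\varepsilon h(y)\le(1+\varepsilon)h(x)-h(x')+2\Lambda\varepsilon(1+\varepsilon)\nu^2.$$
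Now $c(x)=c(x')=0$, while homogeneity and (4.2) give
$$(1+\varepsilon)c(w)-c(z)=F(\varepsilon,(1+\varepsilon)\nu)-F(\varepsilon,(1+2\varepsilon)\nu)\ge\varepsilon\nu\ln\frac\varepsilon{3\nu}.$$
Replacing $h$ by $c$ at the four feasible points costs at most $6\nu$. Therefore
$$\Lambda\ge\frac{\ln(\varepsilon/(3\nu))-6/\varepsilon}{2(1+\varepsilon)\nu}.$$
Since $\ln(1+Ld^2/\delta)=2\ln(1/\nu)+O(1)$, we obtain
$$\liminf_{\nu\downarrow0}\frac{\Lambda}{L\ln(1+Ld^2/\delta)}\ge\frac1{4(1+\varepsilon)(1+\varepsilon^2)}.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

To obtain single functions with this behavior at infinitely many scales, set $\nu_j=\exp(-4^j)$ and $F_j(x)=F(x_1,x_2+\nu_j)$. Define the uniformly convergent sums
$$c_1=\sum_{j\ge1}2^{-j}F_j,\qquad c_2=\sum_{j\ge1}2^{-j}\nu_jF_j.$$

**Proposition 4.3.**

(i) *The loss $c_1$ has a smoothing function on $\mathcal X$, but*
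$$\limsup_{t\downarrow0}\frac{\Omega_{c_1}(t)}{t\sqrt{\ln(1/t)}}>0.$$
*Thus the gauge in Corollary 3.3(i) cannot be replaced by one of smaller order, and $c_1$ has no smoothing function on $2\mathcal X-\mathcal X$.*

(ii) *The loss $c_2$ belongs to $\mathcal F_2(\mathcal X)$, but it has no extension in $\mathcal F_\Lambda(\mathbb R^2)$ for any $\Lambda$.*

*Proof.* By (4.2), $F_j\in\mathcal F_{2/\nu_j}(\mathcal X)$. Since $\nabla F_j(0)=0$, it follows that $c_2\in\mathcal F_2(\mathcal X)$.

For $0<\nu\le\nu_1$, choose $m\ge1$ with $\nu_{m+1}<\nu\le\nu_m$. Then $\lambda:=\sqrt{\ln(1/\nu)}$ lies in $[2^m,2^{m+1})$. Define the convex function
$$h(x)=\sum_{j=1}^m2^{-j}F_j(x)+2^{-m}F(x_1,x_2+\nu).$$
By (4.2),
$$\|h-c_1\|_{\mathcal X}\le2^{-m}\int_0^\nu\ln(1/s)\,ds=2^{-m}\nu(1+\lambda^2)\le3\nu\lambda.$$
The numbers $2^{-j}/\nu_j$ at least double at each step. So the Lipschitz constant of $\nabla h$ on $\mathcal X$ is at most $6\cdot2^{-m}/\nu\le12/(\nu\lambda)$. The quantity $\nu\lambda$ takes all small positive values, and Lemma 2.1 gives a smoothing function of $c_1$ on $\mathcal X$.

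For $j\ge1$, consider the trapezoid
$$Q_j=\big((0,2\nu_j),(0,0),(\nu_{j-1}/2,0),(\nu_{j-1},2\nu_j)\big),\qquad|Q_j|=2\nu_j.$$
By homogeneity,
$$T_{F_i}(Q_j)=F(\nu_{j-1},2\nu_i)-F(\nu_{j-1},2\nu_j+\nu_i).$$
For $i<j$, both terms vanish. For $i>j$, the difference is nonnegative. For $i=j$, it is at least
$$\nu_j\ln\frac{\nu_{j-1}}{3\nu_j}\ge4^{j-1}\nu_j.$$
Therefore
$$T_{c_1}(Q_j)\ge2^{j-2}\nu_j,\qquad T_{c_2}(Q_j)\ge2^{j-2}\nu_j^2.$$
Since $2^j=\sqrt{\ln(1/\nu_j)}$, the first inequality and Corollary 3.1 prove (i). The second shows that $T_{c_2}(Q_j)/|Q_j|^2\to\infty$, so Corollary 3.2 proves (ii). ∎

Examples 2.1 and 2.2, Corollary 3.3 and Propositions 4.1 and 4.3 give the following strict inclusions among continuous convex losses on the square:
$$\{\text{Lipschitz}\}\subsetneq\{\text{satisfying (3.8)}\}\subsetneq\{\text{having a smoothing function on }\mathcal X\}\subsetneq\{\omega_2(t)=O(t)\}.$$

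## 5 Conclusions

On a compact feasible set, the losses with a smoothing function valid at all extrapolated points are exactly those satisfying the four-point inequality (3.8). For any other continuous convex loss, $\Omega_c$ is the best possible gauge, and it yields a convergent SAPG algorithm with an explicit rate. Assuming only a smoothing function on $\mathcal X$ costs a factor $\sqrt{\ln(1/\mu)}$ in the gauge, and assuming only the Zygmund condition costs a factor $\ln(1/\mu)$. Both factors are sharp.

The lower bounds concern uniform approximation, so they are not oracle lower bounds for (1.1). The general construction proves existence and does not guarantee that the gradients are cheap to evaluate. We have not determined the optimal dependence on $\rho$ in Theorem 3.1, nor an exact criterion for smoothing on $\mathcal X$ alone.
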